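# Sharp Thresholds for Spectral Detection of Anomalous Subgraphs in Sparse Backgrounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—An anomalous subgraph can often be located with the principal eigenvector of a graph's residuals matrix. Miller, Beard, Wolfe and Bliss gave a sufficient condition for this eigenvector to concentrate on the anomaly. We replace that condition with an asymptotically exact formula. For a Bernoulli background with unequal edge probabilities and a signal of any shape and rank, the principal eigenvalue is the value of a semidefinite program, and the energy of the eigenvector on the signal vertices is governed by the slope of that value. The formula holds from dense graphs down to bounded expected degree. It adds to Lehner's formula from free probability a second constraint, built from observed degrees, which is indispensable at logarithmic degree and below. For small subgraphs we derive a sharp threshold, in closed form for Erdős–Rényi backgrounds. We also show that two signals with the same spectral norm can lie on opposite sides of the threshold.

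**Index Terms**—Subgraph detection, residuals analysis, sparse random matrices, phase transitions, semidefinite programming.

## I. Introduction

In communication, social and biological networks, the activity of interest is often confined to a few entities with an unusual pattern of connections. A simple way to search for them is to subtract the expected adjacency matrix from the observed one and inspect the principal eigenvector of the difference.

Miller, Beard, Wolfe and Bliss [1] developed this procedure into a detection framework, with spectral norms as the measures of signal and noise power. Their main theorem shows that the eigenvector concentrates on the anomaly once the signal power sufficiently exceeds the noise power. It does not locate the point at which concentration begins. Random matrix theory has since answered this question when degrees are much larger than the logarithm of the number of vertices. Many networks are sparser than this, and their degree fluctuations are as strong as the signal.

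Our aim is an exact answer that includes these sparse backgrounds. We determine the principal eigenvalue to first order for an arbitrary signal, and deduce the energy of the eigenvector on the signal vertices. In an Erdős–Rényi background with $N$ vertices, mean degree $1\le d=o(N)$ and maximum degree $\Delta$, for instance, a subgraph with $N^{o(1)}$ vertices and spectral norm $\rho$ has its threshold at $\rho^2=\max(d,\Delta-d)$. The energy is asymptotically $1-d/\rho^2$ above the threshold and zero below it.

Section II sets up the model, and Section III reviews earlier results. Section IV states the general formula and the threshold for small subgraphs. Section V evaluates them for Erdős–Rényi backgrounds, and Section VI lists open questions. The proofs are in the appendices.

## II. Problem Model

### A. Definitions and Notation

The background graph has vertex set $V=\{1,\dots,N\}$ and symmetric adjacency matrix $A$. Its entries $a_{ij}$, $i\le j$, are independent Bernoulli variables with means $p_{ij}$, and its residuals matrix is $B=A-\mathbb EA$.

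The signal is a deterministic graph on a set $V_S\subseteq V$ of size $N_S$, with adjacency matrix $A_S=\{s_{ij}\}$ padded by zeros. We observe the union of the two graphs, whose residuals matrix is
$$M=B+\widehat A,\qquad \widehat A=\{s_{ij}(1-a_{ij})\}.$$
Let $u$ be a unit eigenvector for $\lambda_{\max}(M)$ and $u_S$ its restriction to $V_S$. Put $R=V\setminus V_S$, and let $J$ be the coordinate projection onto $V_S$. The blocks of $B$ on $V_S\times V_S$, $V_S\times R$ and $R\times R$ are $B_S$, $B_{SN}$ and $B_N$.

The entries of $M$ on signal edges are deterministic. We therefore set $Q=\mathbb E\widehat A$ and define $X=\{x_{ij}\}$ by $x_{ij}=a_{ij}-p_{ij}$ if $i\ne j$ and $s_{ij}=0$, and $x_{ij}=0$ otherwise. Then $M-Q-X$ is diagonal with norm at most 1. Write $v_{ij}=\mathbb Ex_{ij}^2$. For a symmetric matrix $Z$, define
$$\mathcal V[Z]=\operatorname{diag}_i\Big(\sum_jv_{ij}Z_{jj}\Big),\qquad \Phi[Z]=\operatorname{diag}_i\Big(\sum_jx_{ij}^2Z_{jj}\Big).$$
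In a sparse graph, these are essentially the expected and the observed degrees, with weight $Z_{jj}$ on neighbor $j$.

We write $\|\cdot\|$ for the spectral norm and $\preceq$ for the semidefinite order. Scalars stand for multiples of the identity. The symbol $o_P$ refers to convergence in probability as $N\to\infty$, and "with high probability" (w.h.p.) means with probability tending to 1.

### B. The Scaling Regime

Let $d_{\max}=\max_i\sum_jv_{ij}>0$. Eigenvalues are measured on a deterministic scale $\sqrt D$, under the following assumptions.

- **(A1)** $D\to\infty$, $D\ge d_{\max}$, and $D\log(eD/d_{\max})\ge\log N$.
- **(A2)** For some fixed $c>0$, we have $\max v_{ij}\le N^{-c}$ eventually along every subsequence on which $D=O(\log N)$.
- **(A3)** $\|Q\|=O(\sqrt D)$.

Assumption (A1) only selects the scale. We may take $D=d_{\max}$ when $d_{\max}\ge\log N$, and $D$ of order $\log N/\log\log N$ when $d_{\max}$ is constant.

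Assumption (A2) excludes sparse graphs made of tiny dense pieces. Assumption (A3) excludes only an easy case. We will see that $\|X\|=O(\sqrt D)$ w.h.p., so if $\|Q\|/\sqrt D\to\infty$, the rows of the eigenvector equation indexed by $R$ give $\|u_S\|_2\to1$.

## III. Related Work

The result we improve is the following.

**Theorem 1** (Miller et al. [1, Theorem 3])**.** *If $\|\widehat A\|>\|B_N\|+\|B_S\|$, then*
$$1-\|u_S\|_2^2=O\!\left(\frac{(\|\widehat A\|-\|B_N\|)(\|B_S\|+\|B_{SN}\|)+\|B_{SN}\|^2}{(\|\widehat A\|-\|B_N\|)^2+\|B_{SN}\|^2}\right).$$

Davis–Kahan perturbation theory [2] makes the error quadratic in the noise-to-signal ratio, but retains the hypothesis. Exact thresholds for low-rank signals originate with Baik, Ben Arous and Péché [3]. See [4] for eigenvectors, [5] for planted cliques, and [6] for sufficient conditions for general subgraphs. Geng, Liu and Zou [7] treat low-rank signals under stochastic variance profiles. Dumitriu, Flynn and Wang [8] treat a fixed number of spikes at degree $\gg\log N$, and name growing rank and lower degree as open directions.

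The closest result for general signals uses Lehner's formula [9],
$$\Lambda_0(Q)=\inf_{Z\succ0}\lambda_{\max}\big(Q+Z^{-1}+\mathcal V[Z]\big).\tag{1}$$
Building on [10], [11], Bandeira, Cipolloni, Schröder and van Handel [12] prove bounds that give $\lambda_{\max}(Q+X)=\Lambda_0(Q)+o_P(\sqrt{d_{\max}})$ when $d_{\max}\gg\log^4N$. They obtain eigenvector overlaps by perturbing the signal, and we use the same device. Kunisky [13] studies (1) as a semidefinite program.

At logarithmic degree and below, high-degree vertices create outliers that (1) does not see. In the absence of a signal, these were located by Benaych-Georges, Bordenave and Knowles at degree $o(\log N)$ [14]. Erdős–Rényi graphs of logarithmic degree were treated by Alt, Ducatez and Knowles [15] and by Tikhomirov and Youssef [16]. We know of no earlier formula for a general signal in this range.

Our proof borrows two further ideas. The first is to represent a random matrix by creation and annihilation operators, as Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang do for matrix concentration [17]. The second is to use nonbacktracking walks to prove positivity of a Bethe Hessian [15], [18], [19]. The main new step, Lemma 2, decouples the neighborhoods of high-degree vertices from arbitrary deterministic matrices.

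## IV. Detection Framework

### A. The Principal Eigenvalue and Eigenvector

We add a second constraint to (1) and define
$$\Lambda(Q)=\inf\big\{\lambda:\ \exists Z\succ0\text{ with }\ Q+Z^{-1}+\mathcal V[Z]\preceq\lambda\ \text{ and }\ Q+\Phi[Z]\preceq\lambda\big\}.\tag{2}$$
Taking a Schur complement turns (2) into a semidefinite program. Its value is convex in $Q$.

**Theorem 2.** *Assume (A1) and (A2). For every deterministic symmetric matrix $Q$ satisfying (A3),*
$$\lambda_{\max}(Q+X)=\Lambda(Q)+o_P(\sqrt D).\tag{3}$$
*In particular, take $Q=\mathbb E\widehat A$ and $t=\varepsilon\sqrt D$, with $\varepsilon>0$ fixed. Then $\lambda_{\max}(M)=\Lambda(Q)+o_P(\sqrt D)$ and*
$$\frac{\Lambda(Q)-\Lambda(Q-tJ)}{t}-o_P(1)\le\|u_S\|_2^2\le\frac{\Lambda(Q+tJ)-\Lambda(Q)}{t}+o_P(1).\tag{4}$$

The proof is in Appendices A and B. No lower bound on the signal power is needed, and the size, rank and spectral gap of the signal are unrestricted. The two sides of (4) meet as $\varepsilon\to0$, unless the rescaled function $t\mapsto\Lambda(Q+tJ)$ develops a corner at 0 in the limit.

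When $D\gg\log N$, the second constraint is asymptotically inactive, and (3) is the conclusion of [12] under a weaker degree condition. The new behavior, and most of the work, lies in the range $D=O(\log N)$.

Some condition like (A2) is necessary. Consider disjoint blocks of $\lfloor\sqrt{\log N}\rfloor$ vertices, with edge probability $1/2$ inside each block and no signal. W.h.p. some block is complete, so $\lambda_{\max}(X)$ is of order $\sqrt{\log N}$. Yet $\Lambda(0)=O(\log^{1/4}N)$, and (A1) allows $D=o(\log N)$.

### B. Power Metrics

Call the signal *small* if
$$\max_{i\in V}\sum_{j\in V_S}(v_{ij}+x_{ij}^2)=o_P(D).$$
For small signals, (2) reduces to an eigenvalue problem on $V_S$.

Let $\beta$ be the value of (2) for the background restricted to $R$, with no signal. By Theorem 2, $\beta=\lambda_{\max}(B_N)+o_P(\sqrt D)$. For $\lambda>\beta$, let $m(\lambda)$ be the smallest positive solution of the deterministic equations
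$$\frac1{m_j}=\lambda-\sum_{l\in R}v_{jl}m_l,\qquad j\in R.$$
It exists by Lemma 3. Regarding $Q$ as a matrix on $V_S$, define
$$\Sigma_i(\lambda)=\sum_{j\in R}x_{ij}^2m_j(\lambda),\qquad g(\lambda)=\lambda_{\max}\big(Q+\operatorname{diag}_{i\in V_S}\Sigma_i(\lambda)\big),$$
and put $\lambda_*=\inf\{\lambda>\beta:g(\lambda)\le\lambda\}$.

**Theorem 3.** *Assume (A1)–(A3), let the signal be small, and fix $\varepsilon>0$. Then $\lambda_{\max}(M)=\lambda_*+o_P(\sqrt D)$, and the following hold.*

*(a) On the event $\lambda_*\ge\beta+\varepsilon\sqrt D$, with $\gamma_i=-\Sigma_i'(\lambda_*)$,*
$$\frac1{1+\max_{i\in V_S}\gamma_i}-o_P(1)\le\|u_S\|_2^2\le\frac1{1+\min_{i\in V_S}\gamma_i}+o_P(1).\tag{5}$$
*Moreover, $\max_i\gamma_i$ is w.h.p. bounded by a constant on this event.*

*(b) On the event $g(\beta+\varepsilon^2\sqrt D)\le\beta-\varepsilon\sqrt D$, we have $\|u_S\|_2^2\le\varepsilon+o_P(1)$.*

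Appendix C gives the proof. The theorem identifies the noise power as $\beta$ and the signal power as the value of $g$ just above $\beta$. The signal power is at least $\|Q\|$, because the background edges that leave $V_S$ contribute to it. These same edges carry energy away from $V_S$, by the amount quantified in (5).

## V. Results for Erdős–Rényi Backgrounds

### A. The Threshold in Closed Form

Let $p_{ij}=p$ with $1/N\le p\le1/2$, let $N_S=o(N)$, and take the smallest $D$ allowed by (A1). Then (A2) holds. Put
$$d=(|R|-1)p(1-p),\qquad k_i=\sum_{j\in R}x_{ij}^2,\qquad \Delta=\max_{i\in R}k_i,\qquad \rho=(1-p)\|A_S\|.$$
When $p\to0$, $k_i$ is essentially the number of background neighbors of $i$ in $R$. Define
$$\xi_0=\sqrt{\max(d,\Delta-d)},\qquad \xi_*=\inf\big\{\xi>\xi_0:\ \xi^2-\xi Q-\operatorname{diag}_{i\in V_S}(k_i-d)\succeq0\big\}.$$

**Theorem 4.** *Let the signal be small, let $\rho=O(\sqrt D)$, and fix $\varepsilon>0$. Then*
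$$\lambda_{\max}(M)=\xi_*+d/\xi_*+o_P(\sqrt D).$$
*On the event $\xi_*\ge(1+\varepsilon)\xi_0$, the bounds (5) hold with $\gamma_i=k_i/(\xi_*^2-d)$.*

*If $N_S=N^{o(1)}$, or if $d/\log N\to\infty$, then the signal is automatically small and*
$$\|u_S\|_2^2=\begin{cases}1-d/\rho^2+o_P(1)&\text{on the event }\rho\ge(1+\varepsilon)\xi_0,\\ o_P(1)&\text{on the event }\rho\le(1-\varepsilon)\xi_0.\end{cases}\tag{6}$$

The proof is in Appendix D. For $d\gg\log N$, Theorem 1 requires a signal of norm about $2\sqrt d$ and bounds the lost energy by order $\sqrt d/\rho$. The true threshold is $\sqrt d$, and the true loss is $d/\rho^2$. When $\Delta/d$ stays above 2 by a fixed margin, the transition is discontinuous: the energy jumps from 0 to $(\Delta-2d)/(\Delta-d)$.

### B. Signals of Equal Spectral Norm

Let $d\sim3\log N$, and let $h(\zeta)=(1+\zeta)\log(1+\zeta)-\zeta$. The binomial tail estimate gives
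$$\Pr[k_i\ge(1+\zeta)d]=N^{-3h(\zeta)+o(1)}.$$
Since $3h(1)>1$, w.h.p. all $k_i<2d$, and so $\xi_0=\sqrt d$. A single star with $\lfloor d/2\rfloor$ leaves has $\rho^2\sim d/2$. By (6), its energy tends to 0.

Now embed $\lfloor\sqrt N\rfloor$ disjoint copies of this star, which leaves $\rho$ unchanged. This signal is small, because w.h.p. no vertex has three background neighbors in $V_S$. The $k_i$, $i\in V_S$, are independent. Since $3h(0.6)<1/2$, w.h.p. the largest $k_i$ among the centers is at least $1.6d$. The average of $k_i$ over the leaves of that star is $d+o_P(d)$.

Compress the matrix defining $\xi_*$ to the span of this center and the indicator of its leaves. The resulting $2\times2$ determinant gives
$$\xi_*^2\ge\rho^2+0.6d-o_P(d)=1.1d-o_P(d).$$
Theorem 4 then yields $\|u_S\|_2^2\ge1/21-o_P(1)$. Thus the spectral norm alone does not decide whether the principal eigenvector finds a signal.

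In this example $\lambda_{\max}(M)\ge2.002\sqrt d$ w.h.p. On the other hand, the diagonal matrix $Z$ equal to $d^{-1/2}$ on $R$ and $4d^{-1/2}$ on $V_S$ shows that $\Lambda_0(Q)\le(2+o(1))\sqrt d$. The second constraint in (2) is therefore needed even when the background has no outliers of its own.

## VI. Conclusion

We have determined the principal eigenvalue of the residuals matrix to first order for general signals, in backgrounds ranging from bounded degree to constant density. For small subgraphs, this replaces the sufficient condition of [1] with a sharp threshold and two-sided bounds on the eigenvector's energy.

Our estimates give no rate of convergence and do not resolve the critical window. It also remains to treat expected values estimated from the observed graph, and the lower eigenvectors used by the $L_1$ statistic of [1].

## Appendix A: An Operator Representation of the Residuals

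In Appendices A–C we divide $Q$ and all eigenvalues by $\sqrt D$, multiply $Z$ by $\sqrt D$, and divide the maps $\mathcal V$ and $\Phi$ by $D$. Put
$$H=X/\sqrt D,\qquad \Xi[F]=\Phi[F]-\mathcal V[F].$$
Then $\|Q\|=O(1)$ and $\|\mathcal V[F]\|\le\|F\|$.

By passing to subsequences, we may assume that $D/\log N$ has a limit in $[0,\infty]$. We call the case *dense* if this limit is infinite and *sparse* otherwise.

### A. Creation and Annihilation

For a set $O$ of pairs $ij$ with $v_{ij}>0$, let $|i,O\rangle$ be the random vector
$$e_i\prod_{jl\in O}\frac{x_{jl}}{\sqrt{v_{jl}}}.$$
These *states* form an orthonormal basis for random vectors in $\mathbb R^N$, under the inner product $\langle y,y'\rangle=\mathbb E[y^Ty']$. We view $O$ as a graph whose vertices are the endpoints of its edges.

Random matrices act on this space by multiplication, and deterministic matrices leave $O$ unchanged. With $\tau_{ij}=1-2p_{ij}$, we have $x_{ij}^2=v_{ij}+\tau_{ij}x_{ij}$. It follows that
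$$H=U+U^*+W,\qquad \Xi[F]=\Xi_++\Xi_+^*+\Xi_0,$$
where
$$U|i,O\rangle=D^{-1/2}\sum_{j:\,ij\notin O}\sqrt{v_{ij}}\,|j,O+ij\rangle,\qquad W|i,O\rangle=D^{-1/2}\sum_{j:\,ij\in O}\tau_{ij}|j,O\rangle,$$
$$\Xi_+|i,O\rangle=D^{-1}\sum_{j:\,ij\notin O}\tau_{ij}F_{jj}\sqrt{v_{ij}}\,|i,O+ij\rangle,\qquad \Xi_0|i,O\rangle=D^{-1}\sum_{j:\,ij\in O}\tau_{ij}^2F_{jj}|i,O\rangle.$$

We call $U$ and $\Xi_+$ *creations*. Under either one, a state $|j,O'\rangle$ is reached from at most $\deg_{O'}j$ states. Suppose $U'$ and $\Xi_+'$ retain any subset of the terms above. By Cauchy–Schwarz,
$$\|U'\|^2\le\frac1D\max_{i,O}{\sum_j}'v_{ij}(1+\deg_Oj),\qquad \|\Xi_+'\|^2\le\frac{\|F\|^2}{D^2}\max_{i,O}\,(1+\deg_Oi){\sum_j}'v_{ij},\tag{7}$$
where the sums run over the terms retained at $|i,O\rangle$. On states with at most $r$ edges, we also have
$$\|W\|^2\le2r/D,\qquad\|\Xi_0\|\le\|F\|r/D.\tag{8}$$
The first of these is the Frobenius bound for fixed $O$.

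We claim that, for deterministic symmetric $F$ and on states with at most $r$ edges,
$$\|U^*FU-\mathcal V[F]\|\le(5r+\sqrt{d_{\max}})\|F\|/D.\tag{9}$$
To see this, take unit vectors $y,y'$ in that subspace and expand
$$D\langle Uy',FUy\rangle=\sum_O\sum_{(i,j),(k,l)}\sqrt{v_{ij}v_{kl}}\,F_{lj}\,y'(k,O-kl)\,y(i,O-ij),$$
where $(i,j)$ and $(k,l)$ range over the oriented edges of $O$. There are three kinds of terms.

1. The terms with $(k,l)=(i,j)$ give $D\langle y',\mathcal V[F]y\rangle$, up to an error of at most $r\|F\|$.
2. The terms with $(k,l)=(j,i)$ contribute at most $\max_i\sum_jv_{ij}|F_{ij}|\le\sqrt{d_{\max}}\|F\|$.
3. In the other terms, write $O=O_0+ij+kl$ and fix $O_0,i,k$. The condition $ij\ne kl$ removes either the diagonal or one entry of $F$, leaving a matrix of norm at most $2\|F\|$. These terms therefore contribute at most
$$2\|F\|\sum_{O_0,i,k}\Big(\sum_ly(i,O_0+kl)^2\Big)^{1/2}\Big(\sum_jy'(k,O_0+ij)^2\Big)^{1/2}\le4r\|F\|.$$

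Adding the three bounds proves (9).

### B. Restriction to Typical States

Fix a family $\mathcal F$ of deterministic symmetric matrices, bounded in number and in norm.

In the sparse case, call $i$ and $j$ *close* if $i=j$ or if $|F_{ij}|\ge\log^{-2}N$ for some $F\in\mathcal F$. Call them *near* if some vertex is close to both. The rows of each $F$ have bounded Euclidean norm, so each vertex is near $O(\log^8N)$ vertices.

A creation term that adds $ij$ at $|i,O\rangle$ is *fresh* if $j$ is near neither $i$ nor any vertex of $O$. By (7) and (A2), the non-fresh parts of $U$ and $\Xi_+$ have norm at most $N^{-c/3}$ on states with $O(\log N)$ edges, for large $N$.

A graph is *clean* if its edges can be ordered and oriented so that each head is near neither its tail nor any endpoint of an earlier edge. The heads are then distinct, and no two are near. Subgraphs of clean graphs are clean.

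Let $\chi(O)$ be the least number of edges whose deletion makes $O$ clean. Neither deleting an edge nor a fresh creation increases $\chi$. Any other creation increases it by at most 1. In the dense case, set $\chi=0$.

Put $L=\min(D,\log N)$. Let $\Pi_{K,s}$ be the projection onto the states with $|O|\le KL$ and $\chi(O)\le s$.

**Lemma 1.** *Let $Y$ be a symmetric random matrix given by a fixed noncommutative polynomial in $H$, the $\Xi[F]$ with $F\in\mathcal F$, and deterministic matrices of bounded norm. Let $n\ge1$ bound its degree in the random factors, and put $q=\lceil\log N\rceil$. For each $\eta>0$, there are constants $K\ge1$ and $s$ such that, for large $N$,*
$$\mathbb E\|Y\|^{2q}\le N(\|Y\Pi_{K,s}\|+\eta)^{2q}.$$
*Hence $\|Y\|\le e(\|Y\Pi_{K,s}\|+\eta)$ w.h.p. If $\lim D/\log N>0$, we may take $K=C_0n$, where $C_0$ depends only on this limit.*

Here $\|Y\|$ is the norm of the random matrix, while $\|Y\Pi_{K,s}\|$ is a deterministic operator norm.

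*Proof.* Write $\Pi=\Pi_{K,s}$ and $y=|i,\emptyset\rangle$. Telescoping gives
$$Y^qy=(Y\Pi)^qy+\sum_{a=1}^{q-1}Y^{q-a}(1-\Pi)(Y\Pi)^ay.\tag{10}$$
Since $\mathbb E\operatorname{tr}Y^{2q}=\sum_i\|Y^q|i,\emptyset\rangle\|^2$, it suffices to bound the sum in (10) by $\eta^q$. Markov's inequality then gives the w.h.p. statement.

All states that occur have at most $nq\le2n\log N$ edges. In the dense case, the sum therefore vanishes for $K=2n$.

In the sparse case, split each random factor into four letters: its fresh creation, its non-fresh creation, its edge-deleting part, and its part preserving $O$. The sum becomes at most $C^q$ words, each with at most $nq$ such letters.

Consider a word with $r$ creations, of which $r_1$ are non-fresh, and put $\omega=r/D$. Its states satisfy $|O|\le r$ and $\chi\le r_1$. It therefore vanishes unless $r>KL$ or $r_1>s$.

By (7) and (8), each letter has norm at most $C(1+\omega)$ on these states. By (A1), a fresh creation carries the additional factor
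$$(d_{\max}/D)^{1/2}\le\sqrt e\,N^{-1/(2D)}.$$
A non-fresh creation carries the additional factor $N^{-c/3}\le N^{-1/(2D)}N^{-c/6}$. Since $\log N\ge q/2$, the word contributes at most
$$\big[C'(1+\omega)^ne^{-\omega/4-cr_1/12}\big]^q,$$
where $C'$ does not depend on $K$ or $s$.

The ratio $L/D$ is bounded below in the sparse case. Taking $K$ and $s$ large thus makes the bracket as small as we wish for every nonvanishing word. If $\lim D/\log N>0$, then $K=C_0n$ already rules out $r>KL$, and only $s$ needs to be large. ∎

Taking $Y=H$ shows that $\|H\|$ is bounded w.h.p. and has bounded moments of every fixed order. The same holds for $\|\Phi[F]\|$, since $\|\Phi[F]\|\le\|F\|\|H\|^2$.

### C. Algebraic Relations

Write $Y\approx Y'$ if $\|(Y-Y')\Pi_{K,s}\|\to0$ for all fixed $K$ and $s$. Every operator below changes a bounded number of edges and is bounded, uniformly in $N$, on the range of each $\Pi_{K,s}$. Hence $\approx$ is preserved by products and adjoints.

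**Lemma 2.** *There is an operator $T$ of this kind, with $T^*$ never adding an edge, such that for all $F,F'\in\mathcal F$,*
$$H\approx T+T^*,\qquad T^*FT\approx\Phi[F],\qquad \Xi[F']FT\approx0.\tag{11}$$

*Proof.* In the dense case, take $T=U$. Then (7) and (8) give $W\approx0$ and $\Xi[F]\approx0$, and (9) gives the middle relation.

In the sparse case, let $U_0$ be the fresh part of $U$. For each $O$, fix a clean subgraph that omits $\chi(O)$ edges, together with an orientation as in the definition. Let $W_+$ retain the terms of $W$ that move from tail to head in this subgraph. Set
$$T=U_0+W_+.$$

*First relation.* We have $U\approx U_0$. For fixed $O$, the matrix $W-W_+-W_+^*$ is supported on $\chi(O)$ edges, so its norm is at most $\sqrt{2\chi(O)/D}$.

*Second relation.* Call a vertex of $O$ a *fresh leaf* if it has degree 1 and is near no other vertex of $O$. The range of $T$ lies in the span of the states $|j,O\rangle$ in which $j$ is a head or a fresh leaf. For fixed $O$, there are $O(\log N)$ such vertices and no two are close. The off-diagonal part of $F$ therefore has norm $O(1/\log N)$ on them. So we may replace $F$ by its diagonal part $F_0$.

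We evaluate the terms of $T^*F_0T$ separately.

1. Distinct states have images with disjoint supports under $U_0$, because the new position has degree 1. Thus $U_0^*F_0U_0$ is diagonal, with entries $D^{-1}\sum_{j\text{ fresh}}v_{ij}F_{jj}$. This gives $U_0^*F_0U_0\approx\mathcal V[F]$.
2. Each vertex is the head of at most one edge. Thus $W_+^*F_0W_+$ is diagonal, with entries $D^{-1}\sum_{j:\,i\to j}\tau_{ij}^2F_{jj}$. This sum omits at most $\chi(O)+1$ terms of $\Xi_0$, so $W_+^*F_0W_+\approx\Xi_0$.
3. The same computation shows that $W_+$ has norm at most $D^{-1/2}$ on states whose position has degree 1. Hence
$$W_+^*F_0U_0\approx(W-W_+)F_0U_0\approx WF_0U_0.$$
In the last product, $W$ must return along the edge just created. The product is therefore exactly the fresh part of $\Xi_+$, and $W_+^*F_0U_0\approx\Xi_+$.

Adding these terms and the adjoint of the third gives $T^*FT\approx\mathcal V[F]+\Xi[F]=\Phi[F]$.

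*Third relation.* Call a vertex a *hub* of $O$ if its degree exceeds $\sqrt D$. Let $\Pi_h$ project onto the states positioned at a hub. By (7) and the formula for $\Xi_0$, we have $\Xi[F'](1-\Pi_h)\approx0$. It remains to show that $\Pi_hFT\approx0$.

No fresh leaf is close to a hub. The entrywise estimate used above therefore gives $\Pi_hFU_0\approx0$.

If $|O|\le KL$, there are at most $2K\sqrt D$ hubs. Each is close to at most one head, since no two heads are near. The part of $W_+$ leading to these exceptional heads has squared Frobenius norm at most $2K/\sqrt D$ for fixed $O$. Between the hubs and all other heads, $F$ has norm $O(1/\log N)$. Hence $\Pi_hFW_+\approx0$. ∎

## Appendix B: Proof of Theorem 2

We abbreviate $\Lambda_0=\Lambda_0(Q)$ and $\Lambda=\Lambda(Q)$.

### A. The Dyson Equation

We first prove the standard facts that we need about the iteration
$$Z_0=0,\qquad Z_{k+1}=(\lambda-Q-\mathcal V[Z_k])^{-1}.\tag{12}$$

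**Lemma 3.** *For $\lambda>\Lambda_0$, the iterates increase to a matrix $Z=Z(\lambda)\succ0$ with $Z^{-1}=\lambda-Q-\mathcal V[Z]$. It has the following properties.*

*(i) $Z\preceq Z'$ whenever $Z'\succ0$ and $Q+Z'^{-1}+\mathcal V[Z']\preceq\lambda$.*

*(ii) $Z(\lambda)$ decreases in $\lambda$, and $\|Z(\lambda)\|\le1/(\lambda-\Lambda_0)$.*

*(iii) Let $\mathcal L(F)=Z\mathcal V[F]Z$. If $\lambda$ is bounded and $\lambda\ge\Lambda_0+2\varepsilon$, then $\|\mathcal L^k(Z^2)\|\le\varepsilon^{-2}\vartheta^{2k}$ for a constant $\vartheta\in[1/2,1)$.*

*Proof.* A matrix $Z'$ as in (i) exists because $\lambda>\Lambda_0$. Induction gives $Z_k\preceq Z_{k+1}\preceq Z'$. This proves convergence and (i), and (i) implies monotonicity in $\lambda$.

For $\Lambda_0<\lambda'<\lambda$, put $\Gamma=Z(\lambda')-Z\succeq0$ and $E=\lambda-\lambda'+\mathcal V[\Gamma]$. Then $Z^{-1}=Z(\lambda')^{-1}+E\succeq\lambda-\lambda'$, which gives (ii).

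The resolvent identity gives
$$\Gamma=ZEZ+ZEZ(\lambda')EZ\succeq(\lambda-\lambda')Z^2+\mathcal L(\Gamma).$$
Take $\lambda'=\lambda-\varepsilon$. Then $\varepsilon Z^2\preceq\Gamma\preceq1/\varepsilon$. Also $Z^2\succeq c_1$ for a constant $c_1>0$, since $Z^{-1}\preceq\lambda-Q$. Hence $\mathcal L(\Gamma)\preceq(1-c_1\varepsilon^2)\Gamma$. As $\mathcal L$ preserves the semidefinite order, (iii) follows. ∎

### B. Comparison Above $\Lambda_0$

**Lemma 4.** *Fix $\varepsilon>0$. Let $\lambda\ge\Lambda_0+2\varepsilon$ be deterministic and bounded, and put $Z=Z(\lambda)$. W.h.p., if one of the matrices*
$$\lambda-Q-H,\qquad \lambda-Q-\Phi[Z]$$
*is $\succeq\varepsilon$, then the other is positive definite.*

*Proof.* Write $\Phi=\Phi[Z]$ and $\Xi=\Xi[Z]$. Consider the Bethe Hessian
$$\mathcal B_t=Z^{-1}-tH+t^2\Phi.$$
The two matrices in the lemma are $\mathcal B_1-\Xi$ and $Z^{-1}-\Xi$. The Taylor coefficients of $\mathcal B_t^{-1}$ at $t=0$ are the symmetric matrices $Y_k$ given by
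$$Y_{-1}=0,\qquad Y_0=Z,\qquad Y_{k+1}=ZHY_k-Z\Phi Y_{k-1}.$$

*Step 1: decay of $Y_k$.* Fix $k$, and apply Lemma 2 to the family consisting of $Z$ and $\mathcal L^a(Z^2)$, $0\le a\le k$. Substituting $H\approx T+T^*$ and $T^*ZT\approx\Phi$ into the recursion gives, by induction,
$$Y_k\approx\sum_{a+b=k}(ZT)^aZ(T^*Z)^b.\tag{13}$$
The third relation in (11) gives $T^*Z\Phi[F]ZT\approx T^*\mathcal L(F)T$. Together with the second relation, this shows that
$$(T^*Z)^a(ZT)^a\approx\Phi[\mathcal L^{a-1}(Z^2)],\qquad1\le a\le k.\tag{14}$$

By (7) and (8), $\|\Phi[F]\Pi_{K,s}\|\le5K\|F\|$ for $K\ge1$. Lemma 3(iii) then gives
$$\|(ZT)^a\Pi_{K,s}\|\le C\sqrt K\,\vartheta^a+o(1).$$
The same bound holds for $(T^*Z)^a$, because $T^*Z$ preserves the range of $\Pi_{K,s}$. Therefore
$$\limsup_N\|Y_k\Pi_{K,s}\|\le CK(k+1)\vartheta^k,$$
where $C$ does not depend on $k$, $K$ or $s$.

If $\lim D/\log N>0$, we apply Lemma 1 with $K=C_0k$. Otherwise, (A1) forces $d_{\max}/D\to0$, so $\|\mathcal L(Z^2)\|\to0$. In that case (13) and (14) give $Y_k\approx0$ for $k\ge3$, and Lemma 1 applies again. In both cases, for each fixed $k\ge3$,
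$$\|Y_k\|\le C'k^2\vartheta^k\quad\text{w.h.p.},\tag{15}$$
where $C'$ does not depend on $k$.

*Step 2: inversion of $\mathcal B_1$.* The recursion gives
$$\mathcal B_t\sum_{k=0}^nt^kY_k=1-t^{n+1}Z^{-1}Y_{n+1}+t^{n+2}\Phi Y_n.\tag{16}$$
By (15), for a large fixed $n$ the right side is w.h.p. within $1/2$ of the identity for all $t\in[0,1]$. So every $\mathcal B_t$ is invertible, with uniformly bounded inverse. Since $\mathcal B_0\succ0$, continuity gives $\mathcal B_1\succ0$. Thus w.h.p. the spectra of $\mathcal B_1$ and $Z^{-1}$ lie in a fixed compact subset of $(0,\infty)$.

For $k\ge1$, (13) and $\Xi ZT\approx0$ give $\Xi Y_k\Xi\approx0$. By Lemma 1, $\|\Xi Y_k\Xi\|=o_P(1)$. Moreover, (15) and (16) show that w.h.p.
$$\Big\|\mathcal B_1^{-1}-\sum_{k\le n}Y_k\Big\|\le C''n^2\vartheta^n$$
for every large fixed $n$, where $C''$ does not depend on $n$. Consequently,
$$\|\Xi(\mathcal B_1^{-1}-Z)\Xi\|=o_P(1).\tag{17}$$

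*Step 3: a Birman–Schwinger argument.* Let $G_1,G_2$ be $\mathcal B_1,Z^{-1}$ in either order. Suppose that $G_1-\Xi\succeq\varepsilon$ but $G_2-\Xi$ is not positive definite. Then $G_2w=t\Xi w$ for some unit vector $w$ and some $t\in(0,1]$. It follows that
$$(G_1-t\Xi)G_1^{-1}\Xi w=t\,\Xi(G_2^{-1}-G_1^{-1})\Xi w.$$
The matrix $G_1-t\Xi=(1-t)G_1+t(G_1-\Xi)$ is bounded below by a positive constant. So is $\|\Xi w\|_2\ge\|G_2w\|_2$. The left side therefore has norm bounded away from zero. By (17), this happens with probability tending to zero. ∎

### C. The Lower Bound $\Lambda_0$

**Lemma 5.** $\lambda_{\max}(Q+H)\ge\Lambda_0-o_P(1)$.

*Proof.* Resampling $x_{ij}$ lowers $\lambda_{\max}(Q+H)$ by at most $2|w_iw_j|/\sqrt D$, where $w$ is a unit principal eigenvector. By the Efron–Stein inequality [20], its variance is at most $2/D$.

Suppose the lemma fails. Then there are $\varepsilon>0$ and a subsequence along which, with $\lambda=\Lambda_0-\varepsilon$,
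$$\lambda-Q-H\succeq2\varepsilon\quad\text{w.h.p.}\tag{18}$$
We show by induction that each fixed iterate $Z_k$, $k\ge1$, of (12) exists for large $N$ and satisfies $0\prec Z_k\preceq1/\varepsilon$.

Assume this for $Z_1,\dots,Z_k$, where $k\ge0$. For a deterministic unit vector $y_0$, set
$$y_j=Z_{k+1-j}Uy_{j-1}\quad(1\le j\le k),\qquad y=\sum_{j=0}^ky_j.$$
The vector $y_j$ has bounded norm and is supported on states with exactly $j$ edges. In particular, $\|y\|\ge1$. We have $U^*y_0=0$, and (8) and (9) give
$$Wy_j=o(1),\qquad U^*y_j=\mathcal V[Z_{k+1-j}]y_{j-1}+o(1)\quad(j\ge1).\tag{19}$$
Using (12), we obtain
$$(\lambda-Q-H)y=(\lambda-Q-\mathcal V[Z_k])y_0-Uy_k+o(1).$$
States with different numbers of edges are orthogonal, so
$$\langle y,(\lambda-Q-H)y\rangle=y_0^T(\lambda-Q-\mathcal V[Z_k])y_0+o(1).\tag{20}$$

Let $\mathcal E$ be the event on which (18) fails. By (19) and $U=H-U^*-W$, the vector $y$ is within $o(1)$ of a fixed polynomial in $H$ and bounded deterministic matrices, applied to $y_0$. The moments of $\|H\|$ are bounded, so $\|\mathbf 1_{\mathcal E}\,y\|\to0$. Since $\|Hy\|=O(1)$, Cauchy–Schwarz shows that $\mathcal E$ contributes $o(1)$ to (20).

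The left side of (20) is therefore at least $2\varepsilon-o(1)$. Choosing $y_0$ to minimize the right side gives $\lambda-Q-\mathcal V[Z_k]\succeq\varepsilon$ for large $N$. This is the induction step.

Now let $\bar Z=n^{-1}\sum_{k=1}^nZ_k$. By operator convexity of the inverse,
$$\bar Z^{-1}\preceq\frac1n\sum_{k=1}^nZ_k^{-1}=\lambda-Q-\mathcal V[\bar Z]+\frac1n\mathcal V[Z_n].$$
Thus $\Lambda_0\le\lambda+1/(n\varepsilon)$, which is false for $n>\varepsilon^{-2}$. ∎

### D. Completion of the Proof

Taking $Z=1$ in (2) shows that $-\|Q\|\le\Lambda_0\le\Lambda\le\|Q\|+2+\|H\|^2$. So $\Lambda$ and $\lambda_{\max}(Q+H)$ are bounded w.h.p.

Fix $\varepsilon>0$ and a large constant $C$. W.h.p., Lemma 4 holds simultaneously at the grid points $\Lambda_0+j\varepsilon$, $2\le j\le C/\varepsilon$.

For the upper bound, let $\lambda$ be the first grid point above $\Lambda+\varepsilon$. Some $Z'$ is feasible in (2) at level $\lambda-\varepsilon$, and $Z(\lambda)\preceq Z'$ by Lemma 3(i). Hence $\lambda-Q-\Phi[Z(\lambda)]\succeq\varepsilon$. Lemma 4 gives
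$$\lambda_{\max}(Q+H)<\lambda\le\Lambda+2\varepsilon.$$

For the lower bound, let $\lambda$ be the first grid point above $\lambda_{\max}(Q+H)+\varepsilon$. By Lemma 4, $Z(\lambda)$ is feasible in (2) at level $\lambda$. Together with Lemma 5, this gives w.h.p.
$$\Lambda\le\lambda\le\lambda_{\max}(Q+H)+3\varepsilon.$$
This proves (3).

Finally, the Rayleigh quotient at $u$ gives $\lambda_{\max}(M\pm tJ)\ge\lambda_{\max}(M)\pm t\|u_S\|_2^2$. Applying (3) to $Q$ and to $Q\pm tJ$ yields (4). ∎

## Appendix C: Proof of Theorem 3

Let $\beta_0\le\beta$ be the value of (1) on $R$ with no signal. For that problem the iteration (12) stays diagonal, and its limit is $\operatorname{diag}m(\lambda)$. In particular, $0<m_j(\lambda)\le1/(\lambda-\beta_0)$.

Define $\lambda_*(t)=\inf\{\lambda>\beta:g(\lambda)+t\le\lambda\}$, which is bounded w.h.p. for fixed $t$. We first show that
$$\Lambda(Q+tJ)=\lambda_*(t)+o_P(1).\tag{21}$$

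*Lower bound.* Let $Z$ be feasible for $Q+tJ$ at level $\lambda$. Since $(Z^{-1})_{jj}\ge1/Z_{jj}$, the matrix $\operatorname{diag}_{j\in R}Z_{jj}$ is feasible at the same level for the problem on $R$. Hence $\beta\le\lambda$, and $m_j(\lambda')\le Z_{jj}$ for every $\lambda'>\lambda$. The $V_S$ block of the second constraint then gives $g(\lambda')+t\le\lambda$. Thus $\lambda_*(t)\le\lambda$.

*Upper bound.* Fix $\delta>0$, and consider the finitely many deterministic points $\beta_0+j\delta$, $1\le j\le C/\delta$. At each of them, the $\Sigma_i(\lambda)$, $i\in V_S$, are independent with variance at most $1/(\delta^2D)$. Testing against a deterministic principal eigenvector gives
$$\lambda_{\max}\big(Q+\operatorname{diag}\mathbb E\Sigma_i(\lambda)\big)\le g(\lambda)+o_P(1).\tag{22}$$

Let $\lambda$ be the first of these points above $\lambda_*(t)$. Take $Z$ diagonal, equal to $m(\lambda)$ on $R$ and to $1/\delta$ on $V_S$. By smallness, the entries on $V_S$ contribute $o_P(1)$ to $\mathcal V[Z]$ and to $\Phi[Z]$.

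On $R$, both constraints hold at level $\lambda+o_P(1)$, by Lemma 3(i) and $\lambda>\beta$. On $V_S$, they hold at level $\lambda+\delta+o_P(1)$, by (22) and $g(\lambda)+t\le\lambda$. Hence $\Lambda(Q+tJ)\le\lambda_*(t)+2\delta+o_P(1)$.

This proves (21). The case $t=0$ gives the eigenvalue statement.

*Part (a).* Each iterate of (12) on $R$ is a power series in $1/\lambda$ with nonnegative coefficients, and these coefficients increase along the iteration. By monotone convergence, $m_j$ is such a series for $\lambda>\beta_0$. It therefore extends analytically to $|z|>\beta_0$, with $|m_j(z)|\le1/(|z|-\beta_0)$.

Cauchy's estimates and the bound on $\|H\|$ now show that w.h.p. $\Sigma_i'$ and $\Sigma_i''$ are uniformly bounded on $[\beta+\varepsilon/2,\infty)$. In particular, the $\gamma_i$ are bounded.

The function $\lambda-g(\lambda)$ is continuous and increases with slope at least 1. For $0<|t|\le\varepsilon/2$, the shift $b=\lambda_*(t)-\lambda_*$ therefore satisfies $|b|\le|t|$ and
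$$t=b-g(\lambda_*+b)+g(\lambda_*).$$
By Taylor's theorem and Weyl's inequality,
$$1+\min_i\gamma_i-O(|t|)\le t/b\le1+\max_i\gamma_i+O(|t|).$$
Combining this with (4) and (21), and then letting $t\to0$, gives (5).

*Part (b).* The hypothesis gives $\beta\le\lambda_*(0)\le\lambda_*(\varepsilon)\le\beta+\varepsilon^2$. The upper bound in (4) is then at most $\varepsilon+o_P(1)$. ∎

## Appendix D: Proof of Theorem 4

We return to the original units. First, $\xi_0^2\ge c_2D$ w.h.p. for a constant $c_2>0$. This is immediate when $D=O(d)$. When $D/d\to\infty$, we have $d=o(\log N)$, and the standard maximum degree estimate [21, Ch. 3] gives $\Delta=(1+o_P(1))D$.

Write $\lambda=\xi+d/\xi$ with $\xi>\sqrt d$. The iteration (12) on $R$ is scalar, and gives
$$\beta_0=2\sqrt d,\qquad m_j(\lambda)=1/\xi,\qquad -m_j'(\lambda)=1/(\xi^2-d).$$
The second constraint on $R$ reads $\Delta/\xi\le\xi+d/\xi$. Hence $\beta=\xi_0+d/\xi_0$.

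Similarly, $\Sigma_i(\lambda)=k_i/\xi$. So $g(\lambda)\le\lambda$ is the matrix inequality that defines $\xi_*$, and $\lambda_*=\xi_*+d/\xi_*$. If $\xi_*\ge(1+\varepsilon)\xi_0$, then $\lambda_*-\beta\ge\varepsilon^2\xi_0/(1+\varepsilon)$. The first two assertions now follow from Theorem 3.

For (6), Bennett's inequality [20] gives, for any vertex $i$, deterministic set $I$ and fixed $\delta>0$,
$$\Pr\Big[\Big|\sum_{j\in I}(x_{ij}^2-v_{ij})\Big|>\delta D\Big]\le2\exp\big(-c_\delta D\log(eD/d_{\max})\big),$$
with $c_\delta>0$. This probability is at most $2N^{-c_\delta}$. If $d\gg\log N$, it is smaller than every power of $1/N$. Under either hypothesis of (6), a union bound therefore gives
$$\max_{i\in V_S}|k_i-d|=o_P(D).\tag{23}$$

When $d\gg\log N$, the same bound with $I=V_S$ shows that the signal is small. When $d=O(\log N)$ and $N_S=N^{o(1)}$, it is small because $N_Sp\to0$ and w.h.p. no vertex has two background neighbors in $V_S$.

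The matrix $Q$ is entrywise nonnegative, so $\lambda_{\max}(Q)=\rho$. By (23),
$$\xi_*=\max(\rho,\xi_0)+o_P(\sqrt D).$$

If $\rho\ge(1+\varepsilon)\xi_0$, then $\gamma_i=d/(\rho^2-d)+o_P(1)$ uniformly in $i$. Both sides of (5) then equal $1-d/\rho^2+o_P(1)$.

If $\rho\le(1-\varepsilon)\xi_0$, then uniformly in $\lambda>\beta$,
$$g(\lambda)\le\rho+d/\xi_0+o_P(\sqrt D)\le\beta-\varepsilon\xi_0+o_P(\sqrt D).$$
Theorem 3(b) then applies with an arbitrarily small parameter, and gives $\|u_S\|_2^2=o_P(1)$. ∎
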